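\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{theorem}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\eop}{\hfill\hbox{\rule{6pt}{6pt}}}

\begin{document}

\title{A short proof of the Furuichi-Mitroi inequality\\ for Tsallis type divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Furuichi and Mitroi bounded the Jensen-Shannon-Tsallis
divergence of order $r$ in terms of the Jeffreys-Tsallis divergences of orders
$q$ and $(1+r)/2$, for positive probability distributions on a finite set and
$0\leq r\leq q$. We give a short proof of their theorem. After a rescaling, its
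nonlinear bound follows from the concavity of the $r$-logarithm and its
monotonicity in $r$, so that the second derivative computation and the
applications of Jensen's inequality in the original proof are not needed.
Changing one step extends that bound to $r\geq 0$ and
$q\geq \min \{r,(1+r)/2\}$. Their inequality for the dual symmetric divergence,
with $1<r\leq 2$ and $q\geq r$, is obtained as a corollary.
\vspace{3mm}

\textbf{Keywords : } Tsallis relative entropy, Jeffreys divergence,
Jensen-Shannon divergence, $q$-logarithmic function and power mean
\vspace{3mm}

\textbf{2020 Mathematics Subject Classification : } 94A17 and 26D15
\vspace{3mm}

\section{Introduction}

The information measures of Tsallis statistics \cite{Tsa} are built on the
$q$-logarithmic function
\begin{equation}
\ln _{q}x\equiv \int_{1}^{x}t^{-q}\,\mathrm{d}t,\qquad (x>0,\ q\geq 0),
\label{qlog}
\end{equation}
which equals $(x^{1-q}-1)/(1-q)$ for $q\neq 1$ and $\log x$ for $q=1$. Its range
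is an interval, on which the inverse function $\exp _{q}$ is defined. Let
$\bp=\{p_{1},\cdots ,p_{n}\}$ and $\br=\{r_{1},\cdots ,r_{n}\}$ be probability
distributions, whose entries are always assumed to be positive. Their Tsallis
relative entropy is
\begin{equation}
D_{q}(\bp||\br)\equiv -\sum_{j=1}^{n}p_{j}\ln _{q}\frac{r_{j}}{p_{j}},
\end{equation}
and the case $q=1$ is the Kullback-Leibler information.

The Jeffreys divergence and the Jensen-Shannon divergence are two
symmetrizations of $D_{1}$. Lin \cite{Lin} showed that the latter is at most a
quarter of the former, and Crooks \cite{Cro} sharpened this to a nonlinear
bound. Furuichi and Mitroi \cite[Theorem 3.5]{FM} extended both bounds to
Tsallis statistics. For the nonlinear one, they compute the second derivative of
the composite function
\begin{equation}
f(x)=-\ln _{r}\frac{1+\exp _{q}(-x)}{2},  \label{composite}
\end{equation}
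deduce that $f$ is concave for $0\leq r\leq q$, and apply Jensen's inequality to
$f$ three times. Related bounds and generalizations appear in
\cite{MM,PPS,KN,FMin}. The argument closest to ours is that of Furuichi and
Minculete \cite[Theorem 3.3]{FMin}, who obtain a linear bound of Lin's type from
the midpoint concavity of $\ln _{q}$.

The aim of this note is to show that the concavity of $\ln _{r}$ itself also
gives the nonlinear bound, once the likelihood ratios are divided by a suitable
constant. The function (\ref{composite}) then plays no role. The idea of
rescaling is borrowed from the familiar convexity proof of Minkowski's
inequality (see for instance \cite{Tri}). The whole proof consists of Lemma
\ref{lem_basic} and the lines following Theorem \ref{the_main}; the remaining
subsections contain supplements.

\section{Generalized logarithmic functions}

We need only the following standard properties, which can be read off from
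(\ref{qlog}).

\begin{Lem}
\label{lem_basic} Let $x,c>0$.

\begin{itemize}
\item[(i)] For $r\geq 0$, the function $\ln _{r}$ is strictly increasing and
concave, and $\ln _{r}1=0$.

\item[(ii)] For $0\leq r\leq q$, we have $\ln _{r}x\geq \ln _{q}x$.

\item[(iii)] For $q\geq 0$, we have $\ln _{q}x-\ln _{q}c=c^{1-q}\ln _{q}(x/c)$.
\end{itemize}
\end{Lem}

\textit{Proof}: (i) The integrand $t^{-r}$ is positive and nonincreasing.
(ii) The difference $t^{-r}-t^{-q}$ is nonnegative for $t\geq 1$ and nonpositive
for $t\leq 1$. (iii) Substitute $t=cu$ in $\int_{c}^{x}t^{-q}\,\mathrm{d}t$.
\eop

\section{Upper bounds for Jensen-Shannon type divergences}

\subsection{The Furuichi-Mitroi inequality}

The theorem compares the following two quantities.

\begin{Def}[\protect\cite{FM}]
\label{def_div} For $r\geq 0$, the Jeffreys-Tsallis and Jensen-Shannon-Tsallis
divergences of order $r$ are, respectively,
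\begin{align*}
J_{r}(\bp||\br)& \equiv D_{r}(\bp||\br)+D_{r}(\br||\bp), \\
JS_{r}(\bp||\br)& \equiv \frac{1}{2}D_{r}\left( \bp||\frac{\bp+\br}{2}\right)
+\frac{1}{2}D_{r}\left( \br||\frac{\bp+\br}{2}\right) .
\end{align*}
\end{Def}

\begin{The}[\protect\cite{FM}]
\label{the_main} If $0\leq r\leq q$, then
\begin{equation}
JS_{r}(\bp||\br)\leq \min \left\{ -\ln _{r}\frac{1+\exp _{q}\left( -\frac{1}{2}
J_{q}(\bp||\br)\right) }{2},\ \frac{1}{4}J_{\frac{1+r}{2}}(\bp||\br)\right\} .
\label{main}
\end{equation}
\end{The}

\textit{Proof}: Let $X$ be the random variable on $2n$ outcomes which equals
$r_{j}/p_{j}$ with probability $p_{j}/2$ and $p_{j}/r_{j}$ with probability
$r_{j}/2$, for $j=1,\cdots ,n$. Definition \ref{def_div} says that, for all
orders,
\begin{equation}
JS_{r}(\bp||\br)=-\E\ln _{r}\frac{1+X}{2},\qquad
\frac{1}{2}J_{q}(\bp||\br)=-\E\ln _{q}X.  \label{expect}
\end{equation}
The average $\E\ln _{q}X$ lies in the range of $\ln _{q}$, so
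$m\equiv \exp _{q}\left( -\frac{1}{2}J_{q}(\bp||\br)\right) $ is a well-defined
positive number with $\ln _{q}m=\E\ln _{q}X$. By (iii) of Lemma \ref{lem_basic},
this means that $\E\ln _{q}(X/m)=0$.

Put $\theta \equiv m/(1+m)$. From (i) and then (ii) we get
\begin{equation}
\ln _{r}\frac{1+X}{1+m}
=\ln _{r}\left( (1-\theta )\cdot 1+\theta \cdot \frac{X}{m}\right)
\geq \theta \ln _{r}\frac{X}{m}\geq \theta \ln _{q}\frac{X}{m}.  \label{key}
\end{equation}
The last term has expectation zero. Therefore, by (iii),
\begin{equation*}
\E\ln _{r}\frac{1+X}{2}-\ln _{r}\frac{1+m}{2}
=\left( \frac{1+m}{2}\right) ^{1-r}\E\ln _{r}\frac{1+X}{1+m}\geq 0,
\end{equation*}
which is the first bound. For the second, as in \cite{FM}, we use
$(1+x)/2\geq \sqrt{x}$ to write
\begin{equation}
\ln _{r}\frac{1+x}{2}\geq \ln _{r}\sqrt{x}=\frac{1}{2}\ln _{\frac{1+r}{2}}x,
\qquad (x>0),  \label{amgm}
\end{equation}
and take expectations at $x=X$. \eop

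\begin{Rem}
Write $M_{s}(X)\equiv (\E X^{s})^{1/s}$ for the power mean, with
$M_{0}(X)\equiv \exp \E\log X$. Then $m=M_{1-q}(X)$, and the first bound in
(\ref{main}) reads
\begin{equation*}
M_{1-r}(1+X)\geq 1+M_{1-q}(X).
\end{equation*}
It is thus an instance of the reverse Minkowski inequality combined with the
monotonicity of power means \cite[Chapter II]{HLP}. Neither result is assumed
above: the line (\ref{key}) does the work of both.
\end{Rem}

\subsection{A wider range of parameters}

The assumption $r\leq q$ was used only in (\ref{key}). For $r>1$ it can be
weakened.

\begin{Prop}
\label{prop_wide} If $r\geq 0$ and $q\geq \min \left\{ r,\frac{1+r}{2}\right\} $,
then
\begin{equation}
JS_{r}(\bp||\br)\leq -\ln _{r}\frac{1+\exp _{q}\left( -\frac{1}{2}
J_{q}(\bp||\br)\right) }{2}.  \label{wide}
\end{equation}
\end{Prop}

\textit{Proof}: Theorem \ref{the_main} covers $r\leq 1$, so let $r>1$ and
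$q\geq (1+r)/2$. We keep the notation $X,m,\theta $. Since $\E X=1$, Lemma
\ref{lem_basic} (ii) gives
\begin{equation*}
\ln _{q}m=\E\ln _{q}X\leq \E\ln _{0}X=\E(X-1)=0.
\end{equation*}
Hence $m\leq 1$ and $\theta \leq 1/2$, so that $s\equiv 1+\theta (r-1)$
satisfies $1<s\leq q$. For $y>0$, the weighted arithmetic-geometric mean
inequality $1-\theta +\theta y\geq y^{\theta }$ and Lemma \ref{lem_basic} yield
\begin{equation*}
\ln _{r}(1-\theta +\theta y)\geq \ln _{r}\left( y^{\theta }\right)
=\theta \ln _{s}y\geq \theta \ln _{q}y.
\end{equation*}
At $y=X/m$ this is the inequality between the outer terms of (\ref{key}), and we
conclude as before. \eop

\vspace{2mm}
The value $q=(1+r)/2$ is now allowed for every $r\geq 0$, and for this value the
two bounds in (\ref{main}) are ordered.

\begin{Cor}
\label{cor_chain} For $r\geq 0$ and $q=\frac{1+r}{2}$, we have
\begin{equation*}
JS_{r}(\bp||\br)\leq -\ln _{r}\frac{1+\exp _{q}\left( -\frac{1}{2}
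J_{q}(\bp||\br)\right) }{2}\leq \frac{1}{4}J_{q}(\bp||\br).
\end{equation*}
\end{Cor}

\textit{Proof}: Use Proposition \ref{prop_wide}, and then (\ref{amgm}) at $x=m$.
\eop

\begin{Rem}
At $r=1$, Corollary \ref{cor_chain} gives the inequalities of Crooks \cite{Cro}
and Lin \cite{Lin}. No limit has to be taken, since (\ref{qlog}) includes the
usual logarithm.
\end{Rem}

\subsection{The dual symmetric case}

We turn to the companion result \cite[Theorem 3.11]{FM}, which is stated there
for $1<r\leq 2$ and $q\geq r$.

\begin{Def}[\protect\cite{FM}]
For $0\leq r\leq 2$, the dual symmetric version of $JS_{r}$ is
\begin{equation*}
JS_{r}^{(ds)}(\bp||\br)\equiv \frac{1}{2}D_{r}\left( \bp||\frac{\bp+\br}{2}
\right) +\frac{1}{2}D_{2-r}\left( \br||\frac{\bp+\br}{2}\right) .
\end{equation*}
\end{Def}

\begin{Cor}
Let $1<r\leq 2$. For $q\geq \frac{1+r}{2}$, and in particular for $q\geq r$, we
have
\begin{equation*}
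\max \left\{ JS_{r}^{(ds)}(\bp||\br),JS_{r}^{(ds)}(\br||\bp)\right\}
\leq -\ln _{r}\frac{1+\exp _{q}\left( -\frac{1}{2}J_{q}(\bp||\br)\right) }{2}.
\end{equation*}
\end{Cor}

\textit{Proof}: Since $0\leq 2-r\leq r$, Lemma \ref{lem_basic} (ii) gives
$D_{2-r}\leq D_{r}$. Both terms in the maximum are therefore at most
$JS_{r}(\bp||\br)=JS_{r}(\br||\bp)$, and (\ref{wide}) applies. \eop

\section{Concluding remarks}

The rescaling argument does not amount to proving the concavity of the function
$f$ in (\ref{composite}) in another way. Indeed, with $y=\exp _{q}(-x)$, the
formula in the proof of \cite[Lemma 3.3]{FM} becomes
\begin{equation*}
f^{\prime \prime }(x)=-2^{r-1}y^{2q-1}(1+y)^{-r-1}\left\{ q+(q-r)y\right\} ,
\end{equation*}
which is positive for large $y$ whenever $q<r$. So $f$ is not concave when
$(1+r)/2\leq q<r$, although Proposition \ref{prop_wide} holds there. We do not
claim that the range of parameters in that proposition is the largest possible.

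\begin{thebibliography}{99}

\bibitem{Cro} G. E. Crooks, Inequalities between the Jensen-Shannon and Jeffreys
divergences, Tech. Note 004, 2008,
\texttt{https://threeplusone.com/pubs/technote004/}.

\bibitem{FMin} S. Furuichi and N. Minculete, Refined Young inequality and its
application to divergences, 2021, arXiv:2104.12925.

\bibitem{FM} S. Furuichi and F.-C. Mitroi, Mathematical inequalities for some
divergences, Physica A, Vol.391 (2012), pp.388-400. Statement numbers refer to
arXiv:1104.5603.

\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'{o}lya, Inequalities, 2nd
edition, Cambridge University Press, 1952.

\bibitem{KN} P. Kluza and M. Niezgoda, Generalizations of Crooks and Lin's
results on Jeffreys-Csisz\'{a}r and Jensen-Csisz\'{a}r $f$-divergences, Physica
A, Vol.463 (2016), pp.383-393.

\bibitem{Lin} J. Lin, Divergence measures based on the Shannon entropy, IEEE
Trans. Information Theory, Vol.37 (1991), pp.145-151.

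\bibitem{MM} F.-C. Mitroi and N. Minculete, Mathematical inequalities for
biparametric extended information measures, J. Math. Inequal., Vol.7 (2013),
pp.63-71.

\bibitem{PPS} P. G. Popescu, V. Preda and E. I. Slu\c{s}anschi, Bounds for
Jeffreys-Tsallis and Jensen-Shannon-Tsallis divergences, Physica A, Vol.413
(2014), pp.280-283.

\bibitem{Tri} T. Trimble, $p$-norms, nLab,
\texttt{https://ncatlab.org/toddtrimble/published/p-norms}.

\bibitem{Tsa} C. Tsallis, Possible generalization of Boltzmann-Gibbs statistics,
J. Stat. Phys., Vol.52 (1988), pp.479-487.

\end{thebibliography}

\end{document}
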